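\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{tgpagella,fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qc}{Q_{\mathrm{cvx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Learning Nearest-Neighbor Maps on Convex Domains:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

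\begin{document}
\maketitle

\begin{abstract}
A set of $n$ points is hidden in a compact domain $K$ of a $d$-dimensional normed space, and must be recovered by asking for the nearest hidden neighbors of points of $K$. Black and So showed that the hardest domain requires $\Theta(n\kappa)$ queries, where the kissing number $\kappa$ is exponential in $d$ for every norm. Their hardest domain is a finite set. We ask whether there is a norm in which convexity of the domain is by itself enough to avoid an exponential cost.

There is, and we determine how large the saving can be. We give a norm in which \emph{every} convex domain can be learned with $\exp(O(\sqrt d\,\log n\log^2 d))$ deterministic queries. Conversely, \emph{every} norm has a convex domain that requires $n\exp(\Omega(\sqrt d/\log d))$ queries. So for polynomially many points, the best norm has complexity $\exp(d^{1/2+o(1)})$ on convex domains.

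The saving depends on both the norm and the number of points. In the Euclidean norm, convex domains attain $n\kappa$ up to a factor polynomial in $d$. In every norm, some convex cone requires $n\exp(\Omega(d))$ queries once $n$ is exponentially large in $d$.
\end{abstract}

\section{Introduction}

We study how \emph{convexity} affects the cost of learning a nearest-neighbor map. A learner knows a compact domain $K$ in a normed space $(\R^d,\|\cdot\|)$ and wants to find a hidden set $H\subseteq K$ of $n$ points. It may adaptively query points $q\in K$. Each query returns a point of $H$ closest to $q$, with ties broken arbitrarily.

Har-Peled, Kumar, Mount and Raichel \cite{HKMR16} observed that $O(n)$ queries suffice in the solid Euclidean cube of fixed dimension. Prabhu and Woodruff \cite{PW24} studied the Boolean hypercube and the sphere in high dimension, and a quasipolynomial algorithm for the hypercube is now known \cite{BRS26}. Black and So \cite{BS26} treated all norms. They proved that the hardest compact domain requires $\Theta(n\kappa)$ queries, where the \emph{kissing number} $\kappa$ is the largest size of a set of unit vectors at pairwise distance at least one. Since $\kappa=\exp(\Theta(d))$ in every norm \cite{Tal98,ABV98}, no choice of norm makes this worst case subexponential.

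The domain behind that lower bound is finite. It consists of copies of a kissing configuration together with its center, and it is hard because the learner cannot query \emph{between} the candidate points. A convex domain always allows such queries. Black and So showed that two convex domains, the Euclidean ball and cone, are exponentially hard anyway, and asked for extensions to $\ell_p$-norms. We ask the opposite question.

\begin{center}
\emph{Is there a norm in which all convex domains are much easier than the kissing number suggests?}
\end{center}

\subsection{Main Results}

A \emph{convex domain} is a compact convex set. Throughout, $B$ is the closed unit ball of $\|\cdot\|$, and $\dist$ is measured in this norm. The letters $c,C$ denote positive absolute constants. Our lower bounds assume that $d$ exceeds an absolute constant.

\begin{definition}[Convex query complexity]
Let $Q(K,n)$ be the least number of queries with which a randomized algorithm recovers every $n$-point set $H\subseteq K$ with probability at least $1/10$. For a given norm, let $\Qc(n)$ be the maximum of $Q(K,n)$ over convex domains $K\subset\R^d$.
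\end{definition}

\paragraph{A norm in which convexity helps.}
Let $d\geq2$ and $1\leq k\leq d$. Split the coordinates into $m=\lceil d/k\rceil$ blocks of size at most $k$, and write $x=(x_1,\ldots,x_m)$. The \emph{$k$-block norm} is
\[
\|x\|=\max_{j\leq m}\|x_j\|_2 .
\]

\begin{theorem}[Upper bound in block norms]\label{thm:upper}
In the $k$-block norm, a deterministic algorithm learns any set of $n\geq2$ points in any convex domain using
\[
\exp\big(O\big((d/k+k\log n)\log^2d\big)\big)
\]
queries. It is not given $n$, and it uses at most $n+1$ rounds.
\end{theorem}

For $k=\lceil\sqrt d\,\rceil$ and $n=\mathrm{poly}(d)$, the bound is $\exp(\widetilde O(\sqrt d))$. In the same norm, some non-convex domain requires $\exp(\Omega(d))$ queries for two points. For any $n\leq 2^d$, the choice $k=\lceil\sqrt{d/\log n}\,\rceil$ gives $\exp(O(\sqrt{d\log n}\,\log^2d))$.

\paragraph{A matching lower bound in every norm.}
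Could a more elaborate norm bring the cost down to a polynomial? The lower bound for the Euclidean ball does not exclude this, since the nearly Euclidean subspaces of a norm may have dimension only $O(\log d)$. Our second result shows that the square root is optimal.

\begin{theorem}[Lower bound in every norm]\label{thm:lower}
For every norm on $\R^d$ and every $n\geq2$,
\[
\Qc(n)\geq n\exp\big(c\sqrt d/\log d\big).
\]
\end{theorem}

\begin{corollary}[Square-root law]
If $2\leq n\leq\exp(d^{o(1)})$, then the minimum of $\Qc(n)$ over all norms on $\R^d$ is $\exp(d^{1/2+o(1)})$.
\end{corollary}

\paragraph{Where convexity does not help.}
The bound in Theorem~\ref{thm:upper} deteriorates as $n$ grows. This too is unavoidable.

\begin{theorem}[Many points]\label{thm:many}
For every norm on $\R^d$ there is a truncated convex cone $K$ such that $Q(K,n)\geq ne^{cd}$ for all $n\geq C^d$.
\end{theorem}

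This extends the cone lower bound of \cite{BS26} to all norms, with a cone adapted to the norm. Their Euclidean bound holds for all $n\geq4$. In general norms a large threshold is necessary: by Theorem~\ref{thm:upper}, it cannot be lowered from $C^d$ to $\exp(o(d/\log^4d))$.

In the Euclidean norm, the cone of \cite{BS26} is shown there to cost $\Omega(2^{0.0156d})$ queries per point, while the kissing number $\kappa_{2,d}$ is at least $2^{(0.2075-o(1))d}$ \cite{Wyn65}. A short argument shows that a different convex domain closes this gap.

\begin{theorem}[Euclidean norm]\label{thm:euclid}
In $(\R^d,\ell_2)$, we have $\Qc(n)\geq c\,n\,\kappa_{2,d}/d^{7/2}$ for every $n\geq2$.
\end{theorem}

\subsection{Open Questions}

\begin{itemize}
\item \emph{Intermediate sizes.} Is the minimum of $\log\Qc(n)$ over norms equal to $\widetilde\Theta(\sqrt{d\log n})$ for all $n\leq2^d$? We prove the upper bound throughout this range, but match it only near the two ends.
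\item \emph{Other norms.} Which norms make all convex domains subexponential for two points? The operator norm on square matrices is a natural candidate.
\item \emph{Running time.} We count only queries. Can Theorem~\ref{thm:upper} be achieved in comparable time, given a membership oracle for $K$?
\end{itemize}

\section{Upper Bound in Block Norms}

In this section we prove Theorem~\ref{thm:upper}. We work in the $k$-block norm and put
\[
T=(m+k\log n)\log^2d,\qquad \eps=\frac1{400d}.
\]
Given a set $X$ of discovered points, say that $q$ \emph{covers} $h$ if $\|q-h\|<\dist(q,X)$. If $q$ covers a hidden point, then querying $q$ returns a point outside $X$. As in \cite{BS26}, the algorithm repeatedly covers all possible locations of an undiscovered point. The new ingredient is a much smaller cover.

\begin{lemma}[Convex covering]\label{lem:cover}
Let $K$ be a convex domain and let $X\subseteq K$ with $1\leq|X|\leq n$. There is a set $P\subseteq K$ of size $e^{O(T)}$ such that each point of $K\setminus X$ is covered by a point of $P$.
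\end{lemma}

\begin{algorithm}[ht]
\caption{Learning on a convex domain}\label{alg:main}
Query any point of $K$, and let $X$ consist of the answer\;
\Repeat{no answer in this round was new}{
Query a smallest set $P\subseteq K$ that covers $K\setminus X$, and add all answers to $X$\;
}
\textbf{Return} $X$\;
\end{algorithm}

While $X\neq H$, each iteration of Algorithm~\ref{alg:main} finds a new point. It therefore returns $H$ after at most $n$ iterations and $1+ne^{O(T)}=e^{O(T)}$ queries. So Theorem~\ref{thm:upper} follows from Lemma~\ref{lem:cover}.

The queries will be averages of candidate points, which is where convexity is used. To push an average away from $X$, it suffices that the candidates nearly agree on $O(\log n)$ blocks, at a cost of $\widetilde O(k)$ bits each. To keep the average close to the candidates, they need to agree on only $O(\log^2d)$ bits in each of the other blocks. The next lemma makes this precise. Its proof is deferred to Section~\ref{sec:mean}.

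\begin{lemma}[Covering by a mean]\label{lem:mean}
Let $A\subset B$ be a finite non-empty multiset. Let $X$ be a set of between $1$ and $n$ points, with $\dist(h,X)\geq1/2$ for all $h\in A$. There is $A'\subseteq A$ with $|A'|\geq e^{-O(T)}|A|$ whose mean $b$ satisfies
\[
\|b-h\|\leq\dist(b,X)-8\eps
\]
for all but an $\eps/2$ fraction of the points $h\in A'$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:cover}}

It suffices to cover the Voronoi cell of one point of $X$, which we take to be the origin. The main issue is that a hidden point can lie at any of infinitely many scales.

Mark a dyadic interval $(2^{i-1},2^i]$ if it meets $[\|y\|/2,\|y\|/\eps]$ for some $y\in X\setminus\{0\}$. There are $O(n\log d)$ marked intervals. The rest of $(0,\infty)$ is a union of at most $n$ \emph{free} intervals $I$, each satisfying
\begin{equation}\label{eq:free}
\|y\|\leq\eps\inf I\quad\text{or}\quad\|y\|\geq2\sup I\qquad\text{for every }y\in X.
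\end{equation}
For each marked or free interval $I$, we cover $V_I=\{h\in K:\|h\|=\dist(h,X)\in I\}$ with $e^{O(T)}$ queries.

\paragraph{Marked intervals.}
Rescale so that $I=(1/2,1]$, and take an $\eps$-net $A\subseteq V_I$ of size at most $(3/\eps)^d$. The mean $b$ from Lemma~\ref{lem:mean} lies in $K$, and it covers the $\eps$-neighborhoods of an $e^{-O(T)}$ fraction of $A$. Remove these points and repeat. The net is exhausted after $e^{O(T)}d\log(3/\eps)=e^{O(T)}$ steps.

\paragraph{Free intervals.}
Cover the unit sphere of the norm by at most $(5/\eps)^d$ closed cells of diameter at most $\eps$. For each cell, consider the non-zero points of $K$ whose direction lies in the cell and whose norm lies in the closure of $I$. If there are any, choose one of largest norm as the cell's \emph{representative}. Write it as $\rho u$ with $\|u\|=1$.

Apply Lemma~\ref{lem:mean} to the multiset of directions $u$, with $\{0\}$ in place of $X$, to get $A'$ and $b$. Sort $A'$ by increasing $\rho$, and let $\tau$ be the value of $\rho$ in position $i=\lceil\eps|A'|\rceil$. Let $b'$ be the mean of the directions in positions $i$ and later. Then $\|b'-b\|\leq2\eps$. Also $q:=\tau b'$ lies in $K$, because $\tau u\in K$ for each direction being averaged.

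Among the first $i$ directions, at least $\eps|A'|/2$ satisfy $\|b'-u\|\leq\|b'\|-4\eps$. Let $h=\rho'u'\in V_I$ have its direction $u'$ in the cell of one of these. Then $\rho'\leq\tau$, so
\[
\|q-h\|\leq(\tau-\rho')\|b'\|+\rho'\|b'-u'\|\leq\|q\|-3\eps\rho'.
\]
On the other hand, \eqref{eq:free} and $\|q\|\leq\tau$ give $\dist(q,X)\geq\|q\|-\eps\rho'$. Thus $q$ covers $h$. One query has dealt with an $e^{-O(T)}$ fraction of the representatives' cells, and we repeat as before. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}\label{sec:mean}

Call a multiset \emph{$r$-small} if it lies in a closed ball of radius $r$. Call it \emph{$r$-far} if every point of its convex hull is at distance at least $r-\eps$ from $X$. Both properties pass to subsets.

\begin{claim}[Small or far]\label{clm:dich}
Let $r\in[1/10,1]$. Every finite multiset $A\subset B$ has a subset of relative size $\exp(-O(m+k\log n\log d))$ that is $r$-small or $r$-far.
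\end{claim}

\begin{proof}
We process the blocks $j=1,\ldots,m$, shrinking $A$ and a list $X'$ that starts as $X$. If some Euclidean ball of radius $r$ contains $h_j$ for at least half of the points $h\in A$, keep only those points.

Otherwise, each $x\in X'$ satisfies $\|h_j-x_j\|_2>r$ for more than half of the points $h$. By averaging, at least a third of the points $h$ satisfy this for at least a quarter of $X'$. Partition the unit ball of block $j$ into at most $(5/\eps)^k$ cells of diameter at most $\eps$, and among those points keep the ones in the most popular cell. Pick a kept point $h^*$, and delete from $X'$ every $x$ with $\|h^*_j-x_j\|_2>r$. Each deleted point is at distance at least $r-\eps$ from the convex hull of the kept points.

If $X'$ becomes empty, we stop with an $r$-far set. Hence the second case occurs only $O(\log n)$ times, which gives the size bound. If $X'$ never becomes empty, then every block has been confined to a ball of radius $r$, and the set is $r$-small.
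\end{proof}

The center of a ball containing $A$ need not be a legal query. The next claim replaces it by a mean, and also gains slightly in the radius.

\begin{claim}[Centering]\label{clm:center}
Every finite $r$-small multiset $A$ has a subset $A'$ of relative size $\exp(-O(m\log^2d))$ whose mean $b$ satisfies $\|b-h\|\leq(1-\frac1{4d})r$ for all but an $\eps/2$ fraction of the points $h\in A'$.
\end{claim}

\begin{proof}
Translate and rescale so that $r=1$ and $A\subset B$. For the current multiset, let $c_j$ and $r_j$ be the center and radius of the smallest Euclidean ball containing its $j$th blocks. Put $\delta_j=1-r_j^2$. Passing to a subset never decreases $\delta_j$.

First group the points by the position and sign of a coordinate of largest absolute value in each block. Keep the largest of these at most $(2d)^m$ groups. If $e$ is the signed basis vector selected in block $j$, then $\ip{h_j}{e}\geq\|h_j\|_2/\sqrt d$, so
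\[
\big\|h_j-e/\sqrt d\big\|_2^2\leq\|h_j\|_2^2-\tfrac2d\|h_j\|_2+\tfrac1d\leq1-\tfrac1d .
\]
Hence $\delta_j\geq1/d$ for all $j$.

Put $p=\eps/(2d)$. As long as some subset of relative size at least $p$ multiplies some $\delta_j$ by at least $17/16$, pass to that subset. This happens $O(m\log d)$ times, so the final set $A'$ has the stated size.

Let $a_j=\sqrt{\delta_j}/4$, and note that $a_j\geq p$. For a unit vector $u$, the blocks with $\ip{h_j-c_j}{u}\geq a_j$ lie within squared distance $r_j^2-a_j^2$ of $c_j+a_ju$. Since the process has stopped, they account for less than a $p$ fraction of $A'$. Taking $u$ in the direction of $w=b_j-c_j$ gives $\|w\|_2\leq a_j+p\leq2a_j$. Taking the opposite direction shows that, for all but a $p$ fraction of $A'$,
\[
\|h_j-b_j\|_2^2\leq r_j^2+2a_j\|w\|_2+\|w\|_2^2\leq r_j^2+8a_j^2=1-\frac{\delta_j}2\leq\Big(1-\frac1{4d}\Big)^2.
\]
A union bound over the $m\leq d$ blocks finishes the proof.
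\end{proof}

To prove Lemma~\ref{lem:mean}, apply Claim~\ref{clm:dich} with $r=1/10$. If the resulting set is $1/10$-small, its mean is within $1/5$ of all its points and at distance at least $3/10$ from $X$, so we are done.

Otherwise the set is $1/10$-far and $1$-small. We now run a binary search. Given a set that is $r_-$-far and $r_+$-small, apply Claim~\ref{clm:dich} to it at $(r_-+r_+)/2$. After $O(\log d)$ steps we have $r_+-r_-\leq\eps$. Then apply Claim~\ref{clm:center}. The final set has relative size $e^{-O(T)}$, and its mean satisfies $\dist(b,X)\geq r_+-2\eps$. Since $r_+\geq1/10$, all but an $\eps/2$ fraction of its points satisfy $\|b-h\|\leq r_+-\frac1{40d}=r_+-10\eps$. \qed

\section{Lower Bounds from Hideouts}

All three lower bounds place a random point among fixed decoys, so that no single query is likely to reveal it.

\begin{definition}[Hideout]\label{def:hideout}
Let $K$ be a convex domain, let $X\subset K$ be finite and non-empty, and let $\mu$ be a probability measure on $K$ with $\mu(X)=0$. Given $\eta>0$, say that $q\in K$ \emph{sees} a point $h$ in the support of $\mu$ if $\|q-h\|\leq\dist(q,X)+\eta$. The triple $(K,X,\mu)$ is a \emph{$(p,\eta)$-hideout} if
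\begin{enumerate}
\item[(i)] every $q\in K$ sees a set of measure at most $p$, and
\item[(ii)] no $q\in K$ with $\dist(q,X)>2$ sees any point.
\end{enumerate}
\end{definition}

Condition (ii) is automatic when $X=\{0\}$ and $K\subseteq B$. We will twice use the familiar fact that Voronoi cells are star-shaped, in the following form. It is immediate from the triangle inequality.

\begin{observation}\label{obs:star}
If $\|q-h\|\leq\dist(q,X)+\eta$, then $\|y-h\|\leq\dist(y,X)+\eta$ for every $y$ on the segment from $q$ to $h$.
\end{observation}

\begin{lemma}[Hideouts are hard]\label{lem:hard}
Let $p\leq1/40$ and $\eta\leq1$.
\begin{enumerate}
\item[(a)] If $(K,X,\mu)$ is a $(p,\eta)$-hideout, then $Q(K,n)\geq1/(80p)$ for all $n>|X|$.
\item[(b)] If the quotient of $(\R^d,\|\cdot\|)$ by a line contains a $(p,\eta)$-hideout $(K,X,\mu)$, then there is a truncated convex cone $\widehat K\subset\R^d$ with
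\[
Q(\widehat K,n)\geq\frac{c\,\eta\,n}{p\,|X|}\qquad\text{for all }n\geq C|X|/\eta.
\]
\end{enumerate}
\end{lemma}

The idea in (b) of stacking scaled copies of one instance along a cone is from \cite{BS26}. Working in a quotient makes it available in every norm.

\subsection{Proof of Lemma~\ref{lem:hard}}

We begin with a direct-sum bound.

\begin{claim}\label{clm:sum}
Let $K$ be an infinite domain, let $X\subset K$ be finite and non-empty, and let $h_1,\ldots,h_g$ be independent random points of $K\setminus X$. Let $K_1,\ldots,K_g\subseteq K$ be disjoint. Suppose that for each $i$ and each $q\in K$, the event $\|q-h_i\|\leq\dist(q,X)$ has probability at most $p\leq1/40$, and is impossible if $q\notin K_i$. Then $Q(K,n)\geq g/(80p)$ for all $n\geq|X|+g$.
\end{claim}

\begin{proof}
Taking $q$ to be a possible value of $h_i$ shows that $h_i\in K_i$, and that $h_i$ has no atom heavier than $p$. Enlarge $X$ by points that are not atoms until $H=X\cup\{h_1,\ldots,h_g\}$ almost surely has size $n$. This preserves the hypotheses. Let the oracle break ties by a fixed order on $X$, followed by $h_1,\ldots,h_g$.

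Consider an algorithm with $N$ queries. Let $E_i$ be the event that it outputs $H$ and makes at most $2N/g$ queries in $K_i$. Condition on its random bits and on all $h_j$ with $j\neq i$. This fixes its run on $H\setminus\{h_i\}$. For $E_i$ to occur, either one of the first $2N/g$ queries of this run in $K_i$ must return $h_i$ when asked on $H$, or this run must output $H$. So $\Pr(E_i)\leq(2N/g+1)p$.

Whenever the algorithm succeeds, at least $g/2$ of the events $E_i$ occur. By Markov's inequality, $1/10\leq2(2N/g+1)p$, and so $N\geq g/(80p)$.
\end{proof}

Part (a) is the case $g=1$. For (b), let the line be spanned by a unit vector $w$, and let $\ell$ be a linear functional of norm one with $\ell(w)=1$. Write $y\in\R^d$ as $(a,s)$, where $a$ is its class in the quotient and $s=\ell(y)$ is its \emph{height}. Then $\|y\|\geq\max\{\|a\|,|s|\}$ and $\|(0,s)\|=|s|$. The distance from $y$ to the line $\{a'\}\times\R$ is $\|a-a'\|$.

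Translate the hideout so that $0\in K$, and put $L=100(1+\max_{a\in K}\|a\|/\eta)$. Choose a set $\Sigma\subset[L-7,L+7]$ of $O(1/\eta)$ heights that comes within $\eta/4$ of every point of this interval. Define
\[
\Gamma=\{(sa/L,s):a\in K,\ s\geq0\},\qquad \widehat X=(1-7/L)X\times\Sigma,\qquad \widehat h=(h,L),
\]
where $h$ is in the support of $\mu$. The convex cone $\Gamma$ contains $\widehat X$ and $\widehat h$. We claim that for $q=(sa/L,s)\in\Gamma$,
\begin{equation}\label{eq:lift}
\|q-\widehat h\|\leq\dist(q,\widehat X)\quad\Longrightarrow\quad\|q-\widehat h\|<3\ \text{ and }\ a\text{ sees }h.
\end{equation}

Suppose first that $\|q-\widehat h\|\leq3$, so that $|s-L|\leq3$. Let $r=\dist(a,X)$, attained at $x$. If $r\leq3$, then the line over $(1-7/L)x$ has a point within $r+\eta/10\leq4$ of $q$, and its height lies in $[L-7,L+7]$. Hence
\[
\|q-\widehat h\|\leq r+\eta/2 .
\]
This inequality holds trivially if $r>3$. It gives $\|a-h\|\leq r+\eta$, so $a$ sees $h$. By (ii) we have $r\leq2$, and therefore $\|q-\widehat h\|<3$. If instead $\|q-\widehat h\|>3$, then Observation~\ref{obs:star} with zero slack gives a point at distance exactly $3$ from $\widehat h$ that satisfies the premise of \eqref{eq:lift}. We have just shown that there is no such point. This proves \eqref{eq:lift}.

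Let $\widehat K$ be the part of $\Gamma$ of height at most $2L$, and put $g=\lfloor n/(|\widehat X|+1)\rfloor$. Take the decoys $\bigcup_{i=1}^g2^{-i}\widehat X$ and the random points $2^{-i}\widehat h_i$, with $h_i\sim\mu$ independent. Since $\Gamma$ is invariant under scaling, \eqref{eq:lift} shows that Claim~\ref{clm:sum} applies, with $K_i$ the slab of heights $2^{-i}[L-3,L+3]$. As $|\widehat X|=O(|X|/\eta)$, this proves (b). \qed

\subsection{The Euclidean Norm}

We now prove Theorem~\ref{thm:euclid}. Take $\kappa_{2,d}$ unit vectors at pairwise distance at least one. Each has a coordinate of absolute value at least $1/\sqrt d$. Group them by the position and sign of such a coordinate, and by its value up to $1/(2\sqrt d)$. Some group has at least $\kappa_{2,d}/(4d^{3/2})$ members. Delete the chosen coordinate from them, and discard the at most one resulting vector of length below $1/3$. We obtain $U\subset\R^{d-1}$ such that, for distinct $u,h\in U$,
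\[
\tfrac19\leq\|u\|_2^2\leq1-\tfrac1d,\qquad\|u-h\|_2^2\geq1-\tfrac1{4d}.
\]

Let $K=\conv(U\cup\{0\})$. Write $q\in K$ as a convex combination with weights $\lambda_0$ and $(\lambda_u)_{u\in U}$. For $h\in U$,
\[
\|q-h\|_2^2-\|q\|_2^2=\lambda_0\|h\|_2^2+\sum_{u\in U}\lambda_u\big(\|u-h\|_2^2-\|u\|_2^2\big)\geq\frac{1-\lambda_h}{2d}-\lambda_h .
\]
If $\lambda_h\leq\frac1{8d}$, the right side is at least $\frac1{4d}$, and so $\|q-h\|_2\geq\|q\|_2+\frac1{12d}$. At most $8d$ points have larger weight. Thus $K$, with $X=\{0\}$ and $\mu$ uniform on $U$, is an $(8d/|U|,\frac1{20d})$-hideout. Euclidean $\R^{d-1}$ is both a subspace and a quotient of $\R^d$. The theorem follows from Lemma~\ref{lem:hard}(a) for $n<Cd$ and from Lemma~\ref{lem:hard}(b) for $n\geq Cd$. \qed

\section{The Square-Root Lower Bound}

Theorem~\ref{thm:lower} follows from the next lemma. For $n<Cd$, apply it to the given norm and use Lemma~\ref{lem:hard}(a). For larger $n$, apply it to a quotient by a line and use Lemma~\ref{lem:hard}(b).

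\begin{lemma}[One decoy]\label{lem:one}
There is an absolute constant $c_0>0$ such that every norm on $\R^d$ has an $(e^{-t},1/d)$-hideout with $X=\{0\}$, where $t=c_0\sqrt d/\log d$.
\end{lemma}

We try two ways of building a hideout inside $B$. The first is to shave off the boundary points of $B$ that would be good queries. If this fails, the shaved body has large surface area. The second is to hide the point in a cap, which forces every good query to move in the direction of the cap. If this fails for every cap, the surface area is small. The two conclusions are incompatible when $t$ is well below $\sqrt d$.

We use the following Gaussian comparison. It combines \cite[Theorem~1]{EL14} with the bound on the third-moment constant given by Theorem~1.2 and inequality (3.14) of \cite{Kla23}.

\begin{theorem}[Eldan--Lehec, Klartag]\label{thm:EL}
Let $Z$ be a log-concave random vector in $\R^d$, $d\geq2$, with mean zero and identity covariance. Let $G$ be a standard Gaussian vector. Then $\E N(Z)\leq C\log d\cdot\E N(G)$ for every norm $N$, and hence for every seminorm $N$.
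\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Choose coordinates in which the uniform distribution on $B$ has identity covariance. For any set $S$, write $\beta(S)=\vol(S)/\vol(B)$. Let $B^+=(1+1/d)B$, so that $\beta(B^+)\leq e$. Since $d$ is large, we may assume $3\leq t\leq d/100$.

Suppose that the lemma fails. Let $S\subseteq B$ be compact and convex with $\beta(S)\geq e^{-t}$. The domain $\conv(S\cup\{0\})$ with the uniform measure on $S$ is not a hideout. So it contains a point $q$ for which the ball of radius $\|q\|+1/d$ about $q$ meets $S$ in $\beta$-measure at least $e^{-2t}$. In particular $(\|q\|+1/d)^d\geq e^{-2t}$. Thus for every such $S$ there is a point $q$ with
\begin{equation}\label{eq:easy}
q\in\conv(S\cup\{0\}),\qquad\|q\|\geq1-3t/d,\qquad\beta\big(S\cap(q+B^+)\big)\geq e^{-2t}.
\end{equation}

\paragraph{Step 1: making good queries short.}
By Theorem~\ref{thm:EL} and Markov's inequality, there is $M=O(\sqrt t\log d)$ such that the intersection of $B$ with any at most $e^{3t}$ slabs $\{y:|\ip uy|\leq M\}$, $\|u\|_2=1$, has $\beta$-measure at least $1/2$. We construct a symmetric convex body $D\subseteq B$ with $\beta(D)\geq1/2$ such that
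\begin{equation}\label{eq:short}
q\in D\ \text{ and }\ \beta\big(D\cap(q+B^+)\big)\geq e^{-2t}\quad\Longrightarrow\quad\|q\|_2\leq4M .
\end{equation}
Start with $D_1=B$. If a point $q_i$ violates \eqref{eq:short} for $D_i$, put
\[
u_i=q_i/\|q_i\|_2,\qquad W_i=D_i\cap(q_i+B^+),\qquad D_{i+1}=\{y\in D_i:|\ip{u_i}y|\leq M\}.
\]
The sets $W_i\setminus D_{i+1}$ are disjoint subsets of $B$. The translates $V_i=(W_i\cap D_{i+1})-q_i$ lie in $B^+$, and they are disjoint too. Indeed, $\ip{u_i}y<-3M$ on $V_i$, whereas for $j>i$ every point of $V_j$ is a difference of two points of $D_{i+1}$ and so has $|\ip{u_i}y|\leq2M$. Therefore $\sum_i\beta(W_i)\leq1+e$. The process stops after at most $(1+e)e^{2t}\leq e^{3t}$ steps, and the last body is the required $D$.

\paragraph{Step 2: shaving.}
Let $\lambda=1-4t/d$ and
\[
F=\{q\in B:\|q\|\geq1-3t/d,\ \|q\|_2\leq4M\}.
\]
This compact set is non-empty, by \eqref{eq:easy} and \eqref{eq:short} with $S=D$. For each $q\in F$ there is a vector $\phi$ with $\ip\phi\cdot\leq1$ on $B$ and $\ip\phi q=\|q\|>\lambda$. It has $\|\phi\|_2\geq1/(5M)$. By compactness, there are finitely many such vectors $\phi_1,\ldots,\phi_N$ for which each $q\in F$ has $\ip{\phi_i}q>\lambda$ for some $i$.

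For $b\in\R^N$, define
\[
D(b)=\{y\in D:\ip{\phi_i}y\leq b_i\text{ for all }i\},\qquad\Psi(b)=\log\beta(D(b)).
\]
The function $\Psi$ is non-decreasing in each coordinate, finite on the open positive orthant, and concave by the Brunn--Minkowski inequality. We have $\Psi(\one)=\log\beta(D)\geq-\log2$. The convex set $D(\lambda\one)$ contains the origin and misses $F$. So \eqref{eq:easy} and \eqref{eq:short} force $\Psi(\lambda\one)<-t$.

Let $w\geq0$ be a supergradient of $\Psi$ at $\lambda\one$. Then
\begin{equation}\label{eq:super}
\Psi(b)\leq-t+\sum_iw_i(b_i-\lambda)\qquad\text{for all }b\in\R^N.
\end{equation}
Taking $b=\one$ gives $\sum_iw_i\geq d/8$, and hence
\begin{equation}\label{eq:area}
A:=\sum_iw_i\|\phi_i\|_2\geq\frac d{40M}.
\end{equation}
One may think of $A$ as the area of the new facets of $D(\lambda\one)$ divided by its volume. The remaining steps bound $A$ from above.

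\paragraph{Step 3: hiding in a cap.}
Define $f(q)=\sum_iw_i\max\{0,-\ip{\phi_i}q\}$. We first show that
\begin{equation}\label{eq:f}
\beta\big(D\cap(q+B^+)\big)\geq e^{-2t}\quad\Longrightarrow\quad f(q)\leq8t .
\end{equation}
This is a variant of Schmuckenschl\"ager's comparison of convolution bodies with the polar projection body \cite{Sch92}. Put $\alpha=\lambda/(1+1/d)$, so that $\alpha\geq0.95$ and $\alpha^d\geq e^{-6t}$. If $y\in D\cap(q+B^+)$, then $\alpha y\in D$, and $\ip{\phi_i}{\alpha y}$ is at most both $\lambda$ and $\lambda+\alpha\ip{\phi_i}q$. Thus $\alpha y\in D(b)$ for $b_i=\lambda-\alpha\max\{0,-\ip{\phi_i}q\}$. By \eqref{eq:super}, $-8t\leq\Psi(b)\leq-t-\alpha f(q)$. This proves \eqref{eq:f}.

Let $Z$ be uniform on $D$, and let $v\neq0$ satisfy $\ip v\cdot\leq f$. Choose $a>0$ so that the cap $S=\{y\in D:\ip vy\geq a\}$ has $\beta(S)=e^{-t}$. The point supplied by \eqref{eq:easy} has the form $q=\tau y$ with $y\in S$ and $\tau\geq\|q\|\geq0.9$. By \eqref{eq:f},
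\[
0.9a\leq\ip vq\leq f(q)\leq8t .
\]
Hence $\Pr(\ip vZ\geq9t)\leq2e^{-t}$. The tail function of $\ip vZ$ is log-concave and equals $1/2$ at zero. So for $x\geq9t$ we get $\Pr(\ip vZ\geq x)\leq(4e^{-t})^{x/(9t)}\leq e^{-x/18}$. Integrating,
\begin{equation}\label{eq:mgf}
\E\exp\big(\ip vZ/36\big)\leq e^{t/4}+1\leq e^t\qquad\text{whenever }\ip v\cdot\leq f .
\end{equation}

\paragraph{Step 4: choosing the cap at random.}
Let $s=t/d$ and $Y=\sqrt s\,Z+G$, where $G$ is an independent standard Gaussian vector. Define
\[
v(y)=-\sum_{i:\,\ip{\phi_i}y<0}w_i\phi_i .
\]
For every $y$ we have $\ip{v(y)}\cdot\leq f$. The relative entropy of $(Z,Y)$ with respect to $(Z,G)$ is $\frac s2\E\|Z\|_2^2$, which is at most $t$ because $\beta(D)\geq1/2$. The variational formula for relative entropy and \eqref{eq:mgf} give
\begin{equation}\label{eq:DV}
\tfrac1{36}\,\E\ip{v(Y)}Z\leq t+\log\E\exp\big(\ip{v(G)}Z/36\big)\leq2t .
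\end{equation}

For a lower bound, fix $i$ and let $\xi$ and $g$ be the components of $Z$ and $G$ along $\phi_i/\|\phi_i\|_2$. A log-concave density on $\R$ with variance one is bounded by $1$. Since $\beta(D)\geq1/2$, the density of $\xi$ is at most $2$, and so $\Pr(|\xi|\geq1/8)\geq1/2$. As $\xi$ is symmetric,
\[
\E\big[-\xi\cdot\one\{\sqrt s\,\xi+g<0\}\big]=\tfrac12\,\E\big[|\xi|\cdot\one\{|g|<\sqrt s\,|\xi|\}\big]\geq c\sqrt s .
\]
Summing over $i$ gives $\E\ip{v(Y)}Z\geq c\sqrt s\,A$. By \eqref{eq:DV}, $A\leq C\sqrt{td}$. Comparing with \eqref{eq:area},
\[
\sqrt d\leq CM\sqrt t\leq C't\log d ,
\]
where $C'$ does not depend on $c_0$. This is a contradiction when $c_0<1/C'$.
\end{proof}

\section{The Exponential Lower Bound for Many Points}

Theorem~\ref{thm:many} follows from Lemma~\ref{lem:hard}(b) and the next lemma, applied to a quotient by a line.

\begin{lemma}[Many decoys]\label{lem:many}
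Every $d$-dimensional normed space contains a $(p,\eta)$-hideout with $1/d\leq\eta\leq1$, $|X|\leq C^d$ and $p|X|\leq e^{-cd}$.
\end{lemma}

The domain will be a large ellipsoid in a subspace. The hidden point lies near its boundary, and the decoys lie slightly further in. The ball around a query near the boundary wastes most of its volume outside the domain. A query further in is surrounded by decoys, so its empty ball is small. We choose the subspace using the following lemma, proved in Appendix~\ref{app:shell}. Here $B_2$ is the Euclidean unit ball.

\begin{lemma}[A subspace with a thin shell]\label{lem:shell}
There is an absolute constant $M\geq1$ with the following property. For each $\eps\in(0,1/2)$ there is $\theta>0$ such that every normed space of sufficiently large dimension $d$ has a subspace of dimension $k\geq d/4$, with a Euclidean structure, whose unit ball $B$ satisfies
\[
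B\subseteq MB_2,\qquad\vol(B)\geq M^{-k}\vol(B_2),\qquad\Pr\big(\big|\|Z\|_2^2-1\big|>\eps^2\big)\leq e^{-\theta k},
\]
where $Z$ is uniform on $B$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Put $\delta=10^{-3}$ and $\eps=\delta/(100M)$, and work in the subspace from Lemma~\ref{lem:shell}. Fix a sufficiently large constant $R\geq M$ with $\theta R^2\geq10$, and put $\Lambda=k/R^2$. We take $k$ large compared with $R$. Call an event \emph{negligible} if it has probability $O(e^{-10\Lambda})$.

For every Euclidean unit vector $u$,
\begin{equation}\label{eq:caps}
\text{the event }|\ip Zu|\geq2\eps\text{ is negligible.}
\end{equation}
Indeed, the points with $\|z\|_2^2\leq1+\eps^2$ and $\ip zu\geq2\eps$ lie in the Euclidean ball of squared radius $1-3\eps^2$ about $2\eps u$. By Anderson's inequality \cite{And55}, moving this ball to the origin can only increase the volume of its intersection with $B$. At the origin it misses the shell.

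\paragraph{Step 1: good directions.}
Let $\sigma$ be the uniform measure on the Euclidean unit sphere, and put $P_u(x)=\Pr(R\ip Zu\geq x)$. Let $U$ be the closed set of unit vectors $u$ with
\begin{equation}\label{eq:good}
P_u(1+\delta)\geq e^{-(1/2+2\delta)\Lambda}\qquad\text{and}\qquad P_u(1/5)\leq e^{-18\delta\Lambda}.
\end{equation}
We show that $\sigma(U)\geq2e^{-\delta\Lambda}$.

The standard estimate for caps is $\sigma\{u:Ru_1\geq x\}=(1-x^2/R^2)^{k/2+o(k)}$. Since $R$ is large, this lies between $e^{-(x^2/2\pm\delta/100)\Lambda}$ for $x\in[0.1,2]$. Averaging over $Z$ and using the thin shell, $\E_uP_u(x)$ lies between $e^{-(x^2/2\pm\delta/10)\Lambda}$ for $x\in\{1/5,1+\delta\}$.

Let $Z'$ be an independent copy of $Z$. By \eqref{eq:caps}, $\|Z+Z'\|_2^2\leq2+5\eps$ outside a negligible event. So for $x=1+\delta$,
\[
\E_uP_u(x)^2\leq\Pr\big(R\ip{Z+Z'}u\geq2x\big)\leq e^{-(x^2-\delta/10)\Lambda}.
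\]
By the Paley--Zygmund inequality, the first condition in \eqref{eq:good} holds on a set of measure at least $\frac14e^{-0.3\delta\Lambda}$. By Markov's inequality, the second fails on a set of measure at most $e^{-1.9\delta\Lambda}$. This gives the bound on $\sigma(U)$.

\paragraph{Step 2: comparing two measures.}
Let $K=RB_2$, let $K_1=\sqrt{R^2-1}\,B_2$, and put $v=\vol(B)/\vol(K)\in[(MR)^{-k},1]$. Let $\mu$ be uniform on $\{\rho u:u\in U,\ R-1\leq\rho\leq R\}$, and let $\nu$ be uniform on $K_1$. Comparing densities, for all $q$ and $r>0$,
\begin{equation}\label{eq:dens}
\mu(q+rB)\leq e^{\delta\Lambda}vr^k\Pr(q-rZ\in K),\qquad\nu(q+rB)\geq e^{\Lambda/2}vr^k\Pr(q-rZ\in K_1).
\end{equation}

Call $q\in K$ \emph{near} if $\|q-Ru\|_2\leq3M$ for some $u\in U$. We claim that every near point has a radius $r_q\leq1$ with
\begin{equation}\label{eq:gap}
\nu(q+r_qB)\geq ve^{-3\delta\Lambda}\qquad\text{and}\qquad\mu\big(q+(r_q+3/k)B\big)\leq ve^{-16\delta\Lambda}.
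\end{equation}
Apply \eqref{eq:caps} in the direction of $q-Ru$, and use the thin shell. Outside a negligible event, for $|r-1|\leq\eps$,
\begin{equation}\label{eq:expand}
\Big|\,\|q-rZ\|_2^2-\big(\|q\|_2^2+1-2rR\ip Zu\big)\Big|\leq16M\eps\leq\delta .
\end{equation}

If $\|q\|_2^2\geq R^2-1/2$, take $r_q=1$. When \eqref{eq:expand} holds, $R\ip Zu\geq1+\delta$ implies $q-Z\in K_1$, and $q-(1+3/k)Z\in K$ implies $R\ip Zu\geq1/5$. So \eqref{eq:gap} follows from \eqref{eq:good} and \eqref{eq:dens}.

If $\|q\|_2^2<R^2-1/2$, take $r_q=e^{-20\delta/R^2}$, so that $r_q^k=e^{-20\delta\Lambda}$. The bound on $\mu$ is immediate from \eqref{eq:dens}. When \eqref{eq:expand} holds, $R\ip Zu\geq0.8$ implies $q-r_qZ\in K_1$. Since $P_u$ is log-concave,
\[
P_u(0.8)\geq P_u(0)^{0.2}P_u(1)^{0.8}\geq e^{-0.41\Lambda}.
\]
So \eqref{eq:dens} gives $\nu(q+r_qB)\geq v$. This proves \eqref{eq:gap}.

\paragraph{Step 3: placing the decoys.}
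Take a $1/k$-net of the near points, in the norm $\|\cdot\|$. By comparing volumes, it can be chosen with at most $(2kM(R+M))^k$ points. By \eqref{eq:gap} and a union bound, some set $X$ of
\[
O(k\log k)\,e^{3\delta\Lambda}/v
\]
samples from $\nu$ meets $q'+r_{q'}B$ for every net point $q'$. Put $\eta=1/k$ and $p=ve^{-16\delta\Lambda}$.

Let $q$ be near, and let $q'$ be a net point within $1/k$ of it. Then $\dist(q,X)\leq r_{q'}+1/k\leq1+1/k$. Everything that $q$ sees lies in $q'+(r_{q'}+3/k)B$, which has $\mu$-measure at most $p$.

A point $q\in K$ that is not near sees nothing. For suppose it sees $h$. Then $\|q-h\|_2>2M$, and the point $y$ on the segment with $\|y-h\|_2=2M$ is near. By Observation~\ref{obs:star}, $\|y-h\|\leq1+2/k$. But $B\subseteq MB_2$ gives $\|y-h\|\geq2$, a contradiction.

Thus $(K,X,\mu)$ is a $(p,\eta)$-hideout. Finally, $|X|\leq C^d$ and $p|X|=O(k\log k)e^{-13\delta\Lambda}\leq e^{-cd}$.
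\end{proof}

\appendix

\section{Finding a Subspace with a Thin Shell}\label{app:shell}

Here we prove Lemma~\ref{lem:shell} by taking two random sections.

\paragraph{Bounding the diameter.}
This step is standard. By Milman's $M$-ellipsoid theorem \cite{Mil86,Pis89}, there is a Euclidean structure in which each of $B$ and $B_2$ is covered by $C^d$ translates of the other. Write $B\subseteq\bigcup_i(x_i+B_2)$, and let $P$ be a random orthogonal projection of rank $\lfloor d/2\rfloor$. For fixed $x$, we have $\Pr(\|Px\|_2<a\|x\|_2)\leq(Ca)^{\lfloor d/2\rfloor}$. So for a small constant $a$, some $P$ satisfies $\|Px_i\|_2\geq a\|x_i\|_2$ for all $i$.

If $x_i+B_2$ meets $E_0=\ker P$, then $\|Px_i\|_2\leq1$. Hence $B\cap E_0\subseteq(1+1/a)B_2$. Also $B_2\cap E_0$ is covered by $C^d$ translates of $2B\cap E_0$. After restricting to $E_0$ and rescaling $B_2$, we are in dimension $D\geq d/2$ with
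\[
B\subseteq C_0B_2,\qquad\vol(B)\geq\vol(B_2),
\]
for an absolute constant $C_0\geq2$.

\paragraph{Concentrating the radius.}
Let $\rho(u)=1/\|u\|$ on the Euclidean unit sphere, and let $F(x)=\log\int\rho^x\,d\sigma$. This function is convex, with $F(0)=0$, $F(D)\geq0$ and $F'\leq\log C_0$. So for $x\in[D/2,D]$,
\[
F(x)\geq-x\log C_0\qquad\text{and}\qquad F'(x)\geq F(x)/x\geq-\log C_0 .
\]
Put $\zeta=\eps^2/10$. Since $F'$ increases by at most $2\log C_0$ on $[D/2,D]$, there are an integer $k$ and a number $\tau\geq c\zeta k$ such that $F'$ increases by at most $\zeta$ on $[k-\tau,k+\tau]\subseteq[D/2,D]$.

Rescale the Euclidean structure, by a factor between $1/C_0$ and $C_0$, so that $F'(k)=0$. Now $B\subseteq C_0^2B_2$, $e^{F(k)}\geq C_0^{-2k}$ and $F(k\pm\tau)\leq F(k)+\zeta\tau$. Therefore
\[
\int_{|\log\rho|>2\zeta}\rho^k\,d\sigma\leq e^{-2\zeta\tau}\big(e^{F(k+\tau)}+e^{F(k-\tau)}\big)\leq2e^{-\zeta\tau}e^{F(k)}.
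\]

For a $k$-dimensional subspace $E$, let $I(E)$ and $J(E)$ be the averages of $\rho^k$ and of $\rho^k\one\{|\log\rho|>2\zeta\}$ over its unit sphere. For a uniformly random $E$, their expectations are the corresponding integrals against $\sigma$. So some $E$ satisfies
\[
I(E)\geq\tfrac12e^{F(k)}+\tfrac14e^{\zeta\tau}J(E).
\]
By polar coordinates, $I(E)=\vol(B\cap E)/\vol(B_2\cap E)$. This gives the first two conclusions with $M=2C_0^2$.

A uniform point $Z$ of $B\cap E$ has $\|Z\|_2=\rho(u)V^{1/k}$, where $u$ has density proportional to $\rho^k$ on the unit sphere of $E$, and $V$ is uniform on $[0,1]$. Hence
\[
\Pr\big(\big|\log\|Z\|_2\big|>3\zeta\big)\leq\frac{J(E)}{I(E)}+e^{-\zeta k}\leq4e^{-\zeta\tau}+e^{-\zeta k}.
\]
For large $k$ this is at most $e^{-\theta k}$, with $\theta>0$ depending only on $\eps$. Since $e^{6\zeta}-1\leq\eps^2$, the third conclusion follows. \qed

\end{document}
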